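# Efficient causal survival inference under random and history-dependent surrogate monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveillance for intermediate events often stops before mortality follow-up does, and at a different time for each patient. The efficiency bound for a causal survival effect is known when one intermediate event is monitored up to a common fixed cutoff. We determine the bound for a general multistate or recurrent-event surrogate and an arbitrary random cutoff, allowing both the cutoff and censoring to depend on the observed history. The efficient influence function is obtained from a backward Riccati equation whose unknown acts, for each history, only on functions of the death time. It yields exact identities for the gain from longer monitoring and for the gain from borrowing information between patients with different cutoffs. Substituting the realized cutoff into the fixed-cutoff formula can inflate the variance by the factor $(1+\epsilon)^2/(4\epsilon)$, and never by more, where $\epsilon$ is a lower bound on the probability of complete mortality follow-up. A doubly robust, cross-fitted estimator attains the bound.

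**Keywords:** Causal inference; Dual censoring; Riccati equation; Semiparametric efficiency; Surrogate endpoints.

## 1 Introduction

Vital status can often be followed for years through a registry, whereas recurrence and progression are recorded only while a patient remains under clinical surveillance. Surveillance seldom ends at the same time for everyone. Patients leave the clinic, physicians discharge those who have done well, and a trial may assign long surveillance to a random subsample. Patients who are monitored for longer then carry information about the unrecorded disease course of the others. We ask how precisely a causal survival effect can be estimated from such data.

Throughout, the intermediate events serve as auxiliary information, and no surrogacy criterion such as that of Prentice (1989) is imposed. When intermediate events and death share one censoring time, this use of surrogates goes back at least to Robins and Rotnitzky (1992) and Murray and Tsiatis (1996), and Mukhin et al. (2026) give an exact gain identity for the illness–death model. The closest work is that of Du, Kong and Li (2026). They stop the monitoring of a single intermediate event at a fixed time $b$, take censoring to be independent of the event history given baseline variables, and derive the efficient influence function and the exact gain from increasing $b$. They name three extensions as open: general event processes, distinct random censoring times for the two endpoints, and monitoring that depends on the observed history.

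A random cutoff changes the nature of the problem. One patient may have longer surveillance and shorter mortality follow-up than another, so the coarsening is not monotone, and the usual augmentation formula need not be efficient. Boruvka and Cook (2016) study such dual censoring by sieve likelihood in a Markov regression model. General coarsening theory, as applied to bivariate censoring by van der Laan (1996) and Quale, van der Laan and Robins (2006), describes efficient estimators through the inverse of an information operator on functions of the entire event history. Here that operator need not be invertible, since possibly no patient is monitored throughout. Liu et al. (2021) gain efficiency from the restriction that testing has no direct effect on the outcome, which is also the source of our gains. Working in discrete time, they find a closed-form projection for discrete outcomes and use finite-dimensional approximations for continuous ones.

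We treat the three extensions together, in continuous time, for every rule that ends monitoring on the basis of the observed past and external randomization. Theorem 1 gives the efficient influence function and the bound through one backward equation, with no positivity or smoothness condition on the cutoff. Theorem 2 gives the exact gain from longer monitoring, and determines when and by how much the fixed-cutoff formula is inefficient. For a fixed cutoff, these results reduce to the influence function and gain identity in Theorems 2 and 3 of Du, Kong and Li (2026).

We then construct a doubly robust estimator that attains the bound, and solve one design in closed form. Two classical devices are central to the proofs: the representation of a randomized stopping time by its quantiles (Baxter and Chacon, 1977), and completion of squares in linear-quadratic control (Kalman, 1960).

## 2 Setup and notation

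### 2.1 Notation

We observe $n$ independent and identically distributed individuals, with baseline covariates $X$ and treatment $A\in\{0,1\}$. All follow-up ends at a finite horizon $\tau$. The death time is $T\in(0,\tau]\cup\{\infty\}$, where $T=\infty$ denotes survival past $\tau$. The surrogate $S$ is a marked point process on $(0,\tau]$ with Euclidean marks and finitely many points, all before $T$. It may record a single recurrence, transitions among disease states, recurrent events, or biomarker readings at visits.

Write $Z=(X,S,T)$. Let $\mathcal G_u$ be the history through time $u$, generated by $X$, the points of $S$ in $(0,u]$, and vital status on $[0,u]$.

Let $B\in[0,T\wedge\tau]$ be the time at which monitoring would end in the absence of censoring. Let $C$ be the censoring time, which ends all observation, with $C=\infty$ if there is no censoring before $T\wedge\tau$. With $\tilde T=T\wedge C\wedge\tau$ and $\delta_T=I(T\le C\wedge\tau)$, the observed data are
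$$
O=\bigl(X,\ A,\ \tilde T,\ \delta_T,\ B\wedge C,\ S\text{ restricted to }(0,B\wedge C]\bigr).
$$

Let $T(a)$ be the potential death time, with $T=T(A)$. For a fixed $t\le\tau$, the estimand is $\theta=\theta_1-\theta_0$, where $\theta_a=\mathrm{pr}\{T(a)\ge t\}$. Put
$$
Y=I(T\ge t),\qquad e_a(X)=\mathrm{pr}(A=a\mid X),\qquad \mu_a(X)=E(Y\mid X,A=a).
$$
Most objects below are defined within one treatment arm, and we often suppress $a$.

### 2.2 Assumptions and identification

**Assumption 1** (Unconfoundedness). *$T(a)\perp A\mid X$.*

**Assumption 2** (Monitoring at random). *For each $u$, $\Xi_u=\mathrm{pr}(B\le u\mid Z,A=a)$ is $\mathcal G_u$-measurable.*

**Assumption 3** (Censoring at random). *Given $(Z,B,A=a)$, the time $C$ has a hazard $\lambda_u$ that vanishes after death. Before death, $\lambda_u$ is a function of $u$ and the history through $u$ if $u<B$, and of $u$, $B$ and the history through $B$ if $u\ge B$.*

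**Assumption 4** (Overlap). *Let $G_u=\exp(-\int_0^u\lambda_v\,dv)$. There are $\epsilon_e,\epsilon>0$ such that $e_a(X)\ge\epsilon_e$, and $G_\tau\ge\epsilon$ for all values of $Z$ and $B$.*

We call $\Xi$ the monitoring rule. It may have atoms, including atoms at history-dependent times, and it may reach one long before $t$. Assumption 3 allows dropout to change after a recurrence or after surveillance ends. We say that censoring is *common* if $\lambda_u=\lambda_C(u\mid X,a)I(T>u)$. The setting of Du, Kong and Li (2026) has common censoring, at most one surrogate event, and $B=b\wedge T\wedge\tau$.

The law of $(A,Z)$ is unrestricted apart from overlap. The monitoring rule and censoring hazard may be known or unknown; the efficiency results are the same in both cases.

**Proposition 1.** *Under Assumptions 1–4,*
$$
\theta_a=E\left\{\frac{I(A=a)I(\tilde T\ge t)}{e_a(X)G_t}\right\}.
$$

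## 3 Semiparametric efficiency analysis

### 3.1 Nonrandomized monitoring

We first express an arbitrary rule as a mixture of nested nonrandomized rules. For $0\le s<1$, let
$$
\beta_s=\inf\{u\ge0:\Xi_u\ge s\}.
$$
Since $\{\beta_s\le u\}=\{\Xi_u\ge s\}$, these are stopping times, and they increase with $s$. Draw $U$ uniformly from $[\Xi_{B-},\Xi_B]$, where $\Xi_{0-}=0$. Then $U$ is uniform on $(0,1)$ and independent of $(A,Z)$, and $B=\beta_U$ almost surely. We call $U$ the patient's monitoring *rank*.

Define $\mathbb E_a(\,\cdot\,)=E\{I(A=a)\,(\cdot)/e_a(X)^2\}$. Let $\mathbb H$ be the Hilbert space of functions of $Z$ with inner product $\langle f,h\rangle=\mathbb E_a(fh)$. Let $\mathbb H_s$ be the subspace of functions of $T$ and the history $\mathcal G_{\beta_s}$, with orthogonal projection $\Pi_s$. Conditional expectations are taken within arm $a$.

A superscript $s$ refers to the scheme with cutoff $\beta_s$, which produces data $O^s$. Its information at time $u$ and the corresponding prediction are
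$$
\mathcal F^s_u=\mathcal G_{u\wedge\beta_s}\vee\sigma\{I(T\le v):v\le u\},\qquad Q_u^sf=E(f\mid\mathcal F_u^s).
$$
Let $M_C^s(u)=I(C\le u)-\int_0^uI(C\ge v)\lambda_v^s\,dv$. For $f\in\mathbb H_s$, define
$$
\Psi_sf=\frac{I(C>\tau)f}{G^s_\tau}+\int_0^\tau\frac{Q_u^sf}{G_u^s}\,dM^s_C(u),\tag{1}
$$
$$
K_sf=f+\int_0^\tau(f-Q^s_uf)\frac{\lambda^s_u}{G^s_u}\,du,\qquad
J_sf=G^s_\tau f+\int_0^\tau (Q^s_uf)\,\lambda^s_uG^s_u\,du.\tag{2}
$$
Both operators in (2) are set to zero on the orthogonal complement of $\mathbb H_s$. The next lemma is the classical theory of monotone coarsening (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003), in the form that we need.

**Lemma 1.** *Under Assumptions 2–4, the following hold for each $s$.*

*(a) $J_s$ and $K_s$ are self-adjoint, $\epsilon\Pi_s\le J_s\le\Pi_s$, and $J_sK_s=K_sJ_s=\Pi_s$. Moreover, $\langle h,J_sh\rangle=\mathbb E_a\{E(h\mid O^s)^2\}$.*

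*(b) For $f\in\mathbb H_s$, $\Psi_sf$ uniquely minimizes $\mathbb E_a(\phi^2)$ over functions $\phi(O^s)$ with $E(\phi\mid Z)=f$. The minimum is $\langle f,K_sf\rangle$.*

Thus $K_s$ is a covariance operator and $J_s$ an information operator. The label sc will denote shared censoring, that is, the cutoff $T\wedge\tau$. The change in covariance caused by stopping at $\beta_s$ is
$$
D_s=K_s-\Pi_sK_{\rm sc}\Pi_s.
$$
Under common censoring, for $f\in\mathbb H_s$,
$$
\langle f,D_sf\rangle=\mathbb E_a\int_0^\tau\frac{\lambda_u}{G_u}\,(Q_u^{\rm sc}f-Q_u^sf)^2\,du.\tag{3}
$$
This is the gain formula of Du, Kong and Li (2026), with a general function $f$ in place of $Y$.

### 3.2 Random monitoring

The direct extension of the fixed-cutoff formula uses $\Psi_UY$, so that patients of every rank estimate the mean of $Y$. Unbiasedness requires less. Patients of rank $s$ may estimate the mean of another function $f_s$, provided these functions average to $Y$. We call a square-integrable family $(f_s)$ an *allocation* if $f_s\in\mathbb H_s$ and $\int_0^1f_s\,ds=Y$. Its cost is
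$$
\int_0^1\langle f_s,K_sf_s\rangle\,ds.\tag{4}
$$
The following theorem finds the best allocation and shows that it gives the efficient influence function. Operator integrals are understood in the strong sense.

**Theorem 1.** *Under Assumptions 1–4, the following hold.*

*(a) In each arm there is exactly one bounded measurable family of self-adjoint operators $(R_s)_{0\le s<1}$ such that $P_s=\Pi_sK_{\rm sc}\Pi_s+R_s\ge\Pi_s$ and*
$$
R_s=\frac1{1-s}\int_s^1\Pi_s\bigl\{D_v-(D_v-R_v)J_v(D_v-R_v)\bigr\}\Pi_s\,dv.\tag{5}
$$

*(b) Define $x_s$ and $f_s$ by $x_0=Y$ and*
$$
(1-s)\frac{dx_s}{ds}=J_s(D_s-R_s)x_s,\qquad f_s=x_s-J_s(D_s-R_s)x_s.\tag{6}
$$
*Then $(f_s)$ is the allocation of least cost, and $\varphi_a=\Psi_Uf_U$ is almost surely a function of $O$. The efficient influence function for $\theta_a$ is*
$$
\psi_a(O)=\mu_a(X)-\theta_a+\frac{I(A=a)}{e_a(X)}\{\varphi_a-\mu_a(X)\}.\tag{7}
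$$

*(c) The efficiency bound for $\theta$ is*
$$
\mathcal V_\Xi=\mathcal V_{\rm sc}+\sum_{a=0}^1\langle Y,R_0Y\rangle,\tag{8}
$$
*where $\mathcal V_{\rm sc}$ is the bound under shared censoring.*

*(d) $D_s$ and $R_s$ vanish on $\mathcal G_{\beta_s}$-measurable functions and commute with multiplication by bounded ones. The same commutation holds for $J_s$ on functions with conditional mean zero given $\mathcal G_{\beta_s}$.*

In (5), $R_s$ is the loss, relative to shared censoring, from following the rule among patients of rank above $s$. Hence $D_s-R_s$ is the value of continuing rather than stopping at once. The linear term averages the fixed-cutoff losses, and the quadratic term subtracts what is recovered by borrowing across ranks.

Part (d) reduces the dimension of the problem. Every operator in (5) and (6) acts separately for each history, on functions of $T$ alone. The outer projections in (5) average the resulting quadratic forms over future histories, given the present one. If $T$ takes $m$ values, the unknown at each history is an $m\times m$ matrix, however rich the surrogate is.

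To evaluate $\varphi_a$, one may draw a rank compatible with the data: uniformly from $[\Xi_{B-},\Xi_B]$ if $B<C$, and from $(\Xi_C,1)$ otherwise. By part (b), the value almost surely does not depend on the draw.

For computation, take a partition $0=s_0<\dots<s_m=1$. Let $\Pi_{[j]}$ project onto $\mathbb H_{[j]}=\bigcap_{s>s_{j-1}}\mathbb H_s$, let $K_{[j]}$ be the average of $\Pi_{[j]}K_s\Pi_{[j]}$ over $(s_{j-1},s_j)$, and put $\alpha_j=(s_j-s_{j-1})/(1-s_{j-1})$. With inverses taken on $\mathbb H_{[j]}$, define
$$
P_{[m]}=K_{[m]},\qquad
P_{[j]}=\Bigl\{\alpha_jK_{[j]}^{-1}+(1-\alpha_j)\bigl(\Pi_{[j]}P_{[j+1]}\Pi_{[j]}\bigr)^{-1}\Bigr\}^{-1}.\tag{9}
$$
Each step is a weighted parallel sum in the sense of Anderson and Duffin (1969).

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(a) If the rule is nonrandomized, then $R_s=D_s$ and $f_s=Y$ for $0<s<1$. In the setting of Du, Kong and Li (2026), (7) is their efficient influence function.*

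*(b) If $\beta_s$ is constant in $s$ on each interval $(s_{j-1},s_j)$, then $\langle Y,P_{[1]}Y\rangle=\langle Y,P_0Y\rangle$. For an arbitrary rule and $s_j=j/m$, $\langle Y,P_{[1]}Y\rangle\to\langle Y,P_0Y\rangle$ as $m\to\infty$.*

*(c) If the lower bound on $G_\tau$ is dropped, the efficiency bound, possibly infinite, is the increasing limit as $\gamma\downarrow0$ of (8) computed with $\gamma+(1-\gamma)G$ in place of $G$.*

Part (b) gives a finite exact recursion whenever patients are randomized among finitely many nested rules.

### 3.3 Efficiency comparison

Let $\mathcal V_{\beta_s}$ be the bound when everyone has cutoff $\beta_s$, and let $\mathcal V_0$ be the bound without monitoring. Using $\Psi_UY$ in place of $\varphi_a$ in (7) gives the variance
$$
\overline{\mathcal V}=\int_0^1\mathcal V_{\beta_s}\,ds.
$$

**Theorem 2.** *Under Assumptions 1–4, the following hold.*

*(a) Suppose censoring is common and rule 2 monitors longer than rule 1, in the sense that $\Xi^{(2)}_u\le\Xi_u^{(1)}$ for all $u$. With $f^{(1)}$ and $f^{(2)}$ the allocations in (6), and $d_s=f_s^{(1)}-f^{(2)}_s$,*
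$$
\mathcal V_{\Xi^{(1)}}-\mathcal V_{\Xi^{(2)}}
=\sum_{a=0}^1\int_0^1\left[\mathbb E_a\int_0^\tau\frac{\lambda_u}{G_u}\bigl\{(Q_u^{(2),s}-Q_u^{(1),s})f_s^{(1)}\bigr\}^2du+\langle d_s,K_s^{(2)}d_s\rangle\right]ds.\tag{10}
$$
*In particular, $\mathcal V_0\ge\mathcal V_\Xi\ge\mathcal V_{\rm sc}$ for every rule.*

*(b) For any censoring mechanism,*
$$
\overline{\mathcal V}-\mathcal V_\Xi=\sum_{a=0}^1\int_0^1\bigl\langle(D_s-R_s)Y,\,J_s(D_s-R_s)Y\bigr\rangle\,ds,\tag{11}
$$
*and*
$$
\mathcal V_\Xi\le\overline{\mathcal V}\le\frac{(1+\epsilon)^2}{4\epsilon}\,\mathcal V_\Xi.\tag{12}
$$
*For every $\epsilon\in(0,1)$, the upper bound is attained, with $\mathcal V_\Xi>0$, in an illness–death model with common censoring.*

*(c) Under common censoring, $\overline{\mathcal V}=\mathcal V_\Xi$ if and only if $\mathcal V_{\beta_s}$ is constant over $0<s<1$.*

For two fixed cutoffs, $f^{(1)}=f^{(2)}=Y$, and (10) becomes the identity of Du, Kong and Li (2026). For random cutoffs, longer monitoring also changes the best allocation, which produces the second term. By part (c), under common censoring the fixed-cutoff formula is strictly inefficient whenever the randomization is between cutoffs of different statistical value.

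## 4 Doubly robust estimation

### 4.1 Estimator construction

Let $F_a$ be the law of $(S,T)$ given $X$ and $A=a$. From a training sample, fit $\hat F_a$ and the mechanisms $(\hat e_a,\hat\Xi,\hat\lambda)$. Let $\hat\mu_a$ and $\hat\varphi_a$ be the quantities of Theorem 1 under this fitted law. They are computed separately for each value of $X$, so the law of $X$ is not needed. The estimating function is
$$
\hat\Gamma_a(O)=\hat\mu_a(X)+\frac{I(A=a)}{\hat e_a(X)}\{\hat\varphi_a(O)-\hat\mu_a(X)\}.
$$
We measure the nuisance errors by likelihood ratios. Expectations are conditional on the training sample, and $\|\cdot\|_2$ is the $L_2$ norm given $A=a$.

**Condition 1.** *In each arm, the fitted mechanisms satisfy Assumptions 2–4 with fixed constants, and $\hat F_a$ and $F_a$ are mutually absolutely continuous. The fitted law of $O$ given $(Z,A=a)$ has density $\ell_2(O)$ relative to the true one. Both $\ell_2$ and $\ell_1(O)=E(d\hat F_a/dF_a\mid O)$ lie in $[c^{-1},c]$ for a fixed $c$.*

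The ratio $\ell_1$ involves only the observed-data likelihood. Transitions that are never monitored therefore need not be estimated consistently.

### 4.2 Double robustness

**Theorem 3.** *Under Assumptions 1–4 and Condition 1,*
$$
E(\hat\Gamma_a)-\theta_a=E\left\{\frac{I(A=a)}{e_a}\,(1-\ell_1)\Bigl(\frac{e_a}{\hat e_a}-\ell_2\Bigr)(\hat\varphi_a-\hat\mu_a)\right\}.\tag{13}
$$
*The absolute bias is at most a fixed multiple of $r_a=\|(1-\ell_1)(e_a/\hat e_a-\ell_2)\|_2$.*

The bias vanishes if the event model is correct, or if the treatment, monitoring and censoring models are all correct. As in van der Laan and Robins (2003), this product structure comes from the factorization of the likelihood.

### 4.3 Cross-fitted estimation

Following Chernozhukov et al. (2018), split the sample into a fixed number of folds of nearly equal size. Evaluate $\hat\Gamma_1-\hat\Gamma_0$ at each observation using fits from the other folds. Let $\hat\theta^{\rm cf}$ and $\hat{\mathcal V}$ be the sample mean and variance of these values.

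**Theorem 4.** *Suppose Assumptions 1–4 hold, and Condition 1 holds in every fold with probability tending to one.*

*(a) If $r_a=o_p(1)$ for every arm and fold, then $\hat\theta^{\rm cf}$ is consistent.*

*(b) If, for every arm and fold, $r_a=o_p(n^{-1/2})$ and*
$$
\|\hat e_a-e_a\|_2+\|\ell_1-1\|_2+\|\ell_2-1\|_2=o_p(1),
$$
*then $\hat\theta^{\rm cf}$ is asymptotically linear with influence function $\psi_1-\psi_0$. Hence $n^{1/2}(\hat\theta^{\rm cf}-\theta)\to N(0,\mathcal V_\Xi)$ in distribution. Moreover, $\hat{\mathcal V}\to\mathcal V_\Xi$ in probability.*

Convergence of $\hat\varphi_a$ follows from these conditions and is not a separate assumption. Errors of order $o_p(n^{-1/4})$ in $L_4$ suffice for part (b). If the mechanisms are known, then $r_a=0$, and the event model may converge arbitrarily slowly.

## 5 An exact example

Consider an illness–death model with no covariates, equal randomization, and the same law in both arms. Recurrence can occur only in $(0,1)$, and its indicator $L$ is nondegenerate. Given $L$, the recurrence time is independent of $T$. Censoring is independent of the events, occurs only in $(1,2)$, and has probability $1-\epsilon\in(0,1)$. Deaths occur after time 2, and $Y$ is nondegenerate.

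A random fraction $p\in(0,1)$ of patients is monitored throughout, and the rest are not monitored. Let $\rho^2=\operatorname{var}\{E(L\mid T)\}/\operatorname{var}(L)$.

**Proposition 2.** *In this design,*
$$
\mathcal V_0-\mathcal V_\Xi=\frac{p}{1-(1-p)(1-\epsilon)\rho^2}\,(\mathcal V_0-\mathcal V_{\rm sc}).\tag{14}
$$
*Inverse-variance weighting of the efficient estimators from the two groups gives the same expression with $\operatorname{corr}(L,Y)^2$ in place of $\rho^2$.*

The fixed-cutoff formula recovers only the fraction $p$ of the available gain. With $p=\epsilon=1/4$ and $\rho^2=4/5$, the efficient estimator recovers $5/11$ of it.

Now suppose that, given $L$, the lifetime after time 2 is exponential with a rate that depends on $L$. The conditional probability of recurrence is then strictly monotone in the lifetime, which has two consequences. First, $\rho^2>\operatorname{corr}(L,Y)^2>0$, so no weighting of the two group estimators is efficient. Second, $\rho^2$ increases strictly with $\tau$, whereas $\mathcal V_0$ and $\mathcal V_{\rm sc}$ do not depend on $\tau\ge t$. Thus deaths *after* the target time strictly improve the estimation of survival at $t$. This cannot happen under a fixed cutoff.

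## 6 Discussion

When monitoring ends at a random time, the fixed-cutoff loss becomes the input to a backward equation whose solution gives the efficiency bound. Some limitations remain. Monitoring cannot resume once it has stopped; schedules that resume at random lose the nesting on which (5) rests. The likelihood-ratio conditions of Section 4 exclude step-function fits of continuous laws, so Theorem 4 complements, rather than contains, the estimation theorem of Du, Kong and Li (2026). We have not studied finite-sample performance. Minimizing (8) over monitoring rules under a cost constraint is a natural next problem.

## Supplementary material

Every conditioning $\sigma$-field below contains $X$, so conditional expectations are orthogonal projections under $\mathbb E_a$. We take right-continuous versions of $u\mapsto Q^s_uf$ and write $\|f\|_s^2=\langle f,K_sf\rangle$.

### A.1 Proofs of Proposition 1 and Lemma 1

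Since $\mathrm{pr}(C\ge t\mid Z,B,A=a)=G_t$, the expectation in Proposition 1 equals $E\{I(A=a)Y/e_a(X)\}$. This is $\theta_a$ by Assumption 1.

For Lemma 1, fix $s$ and omit it where convenient. A square-integrable function $\phi(O^s)$ equals an $\mathcal F_u$-measurable variable $\phi_u$ on $\{C=u\}$, and an $\mathcal F_\tau$-measurable variable $\phi_\infty$ on $\{C>\tau\}$. Therefore
$$
E(\phi\mid Z)=G_\tau\phi_\infty+\int_0^\tau\phi_u\lambda_uG_u\,du\ \in\ \mathbb H_s.\tag{A1}
$$
Multiply (A1) by $h\in\mathbb H$ and take expectations. As $\lambda_uG_u$ is $\mathcal F_u$-measurable, we find that $E(h\mid O^s)$ equals $Q_uh$ on $\{C=u\}$ and $\Pi h$ on $\{C>\tau\}$. Applying (A1) again gives $E\{E(h\mid O^s)\mid Z\}=Jh$. Hence $J$ is self-adjoint, and
$$
\epsilon\|\Pi h\|^2\le\mathbb E_a\{G_\tau(\Pi h)^2\}\le\mathbb E_a\{E(h\mid O^s)^2\}=\langle h,Jh\rangle\le\|\Pi h\|^2.
$$

Let $f\in\mathbb H_s$. Doob's inequality and $\int_0^\tau\lambda_u/G_u\,du\le\epsilon^{-1}$ give $Kf\in\mathbb H_s$. For $v\ge u$, the integrand $(f-Q_vf)\lambda_v/G_v$ has conditional mean zero given $\mathcal F_u$. Thus
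$$
Q_uKf=Q_uf+\int_0^u(Q_uf-Q_vf)\frac{\lambda_v}{G_v}\,dv=\frac{Q_uf}{G_u}-\int_0^uQ_vf\,\frac{\lambda_v}{G_v}\,dv.
$$
Comparison with (1) shows that $\Psi f=E(Kf\mid O^s)$. Given $Z$, the integral in (1) has mean zero, so $E(\Psi f\mid Z)=f$. It follows that $JKf=f$. Since $J$ is invertible on $\mathbb H_s$, this completes (a).

If $E(\phi\mid Z)=f$, then $\phi-\Psi f$ is orthogonal to $E(Kf\mid O^s)=\Psi f$. Also $\mathbb E_a\{(\Psi f)^2\}=\mathbb E_a(\Psi f\cdot Kf)=\langle f,Kf\rangle$. This proves (b). ∎

By (2),
$$
\langle f,Kf\rangle=\|f\|^2+\mathbb E_a\int_0^\tau(f-Q_uf)^2\frac{\lambda_u}{G_u}\,du.
$$
Under common censoring, let primes refer to a later cutoff. The weight $\lambda_u/G_u$ is the same in both schemes and is $\mathcal F_u$-measurable. The Pythagorean theorem then gives, for $f$ in the smaller space,
$$
\langle f,Kf\rangle-\langle f,K'f\rangle=\mathbb E_a\int_0^\tau\frac{\lambda_u}{G_u}(Q'_uf-Q_uf)^2\,du.\tag{A2}
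$$
This includes (3).

### A.2 Reduction to allocations

The space $\mathbb H$ is separable. The projections $\Pi_s$ are monotone in $s$, and $\langle h,J_sh\rangle$ is the weighted second moment of $E(h\mid O,U)$ given $U=s$. Hence $\Pi_s$, $J_s$ and $K_s=(J_s+\mathrm{id}-\Pi_s)^{-1}\Pi_s$ are strongly measurable in $s$.

**Lemma S1.** *Suppose the allocation $(f_s)$ minimizes (4), and let $\varphi_a=\Psi_Uf_U$. Then $\varphi_a$ is almost surely a function of $O$, $E(\varphi_a\mid Z)=Y$, and*
$$
\mathbb E_a(\varphi_a\phi_0)=0\quad\text{for every square-integrable }\phi_0(O)\text{ with }E(\phi_0\mid Z)=0.\tag{A3}
$$
*Moreover, (7) is the efficient influence function.*

*Proof.* Consider the closed affine set of square-integrable $\phi(O,U)$ with $E(\phi\mid Z)=Y$. For such a $\phi$, the family $g_s=E(\phi\mid Z,U=s)$ is an allocation, by (A1) and the independence of $U$ and $Z$. Lemma 1(b) gives
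$$
\mathbb E_a(\phi^2)\ge\int_0^1\|g_s\|_s^2\,ds\ge\int_0^1\|f_s\|_s^2\,ds=\mathbb E_a(\varphi_a^2).
$$
So $\varphi_a=E(K_Uf_U\mid O,U)$, which belongs to the set, is its unique element of least norm.

Next, $U\perp Z\mid O$. Indeed, $B=C$ has probability zero. If $B<C$, then given $(Z,O)$ the rank is uniform on $[\Xi_{B-},\Xi_B]$ by construction. If $C<B$, the conditional density of $C$ at its observed value is the same for all ranks with $\beta_s>C$, so $U$ is uniform on $(\Xi_C,1)$. By Assumption 2, both intervals are determined by $O$.

Consequently $E(\varphi_a\mid O)=E(\varphi_a\mid O,Z)$ belongs to the same affine set and has no larger norm. It must equal $\varphi_a$. Property (A3) is the first-order condition for least norm.

We now use two standard facts. First, in the unrestricted model for $(A,Z)$, the gradient of $E\{\mu_a(X)\}$ is
$$
\psi_a^F=\mu_a-\theta_a+I(A=a)(Y-\mu_a)/e_a
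$$
(Hahn, 1998). Second, under coarsening at random, which Assumptions 2 and 3 imply, a score $h(A,Z)$ induces the observed score $E(h\mid O)$, while scores for the coarsening mechanism have mean zero given $(A,Z)$ (van der Vaart, 1998, Section 25.5).

We have $E(\psi_a\mid A,Z)=\psi_a^F$. Applying (A3) to $e_a\phi_0$ shows that $\psi_a$ is orthogonal to every $\phi_0(O)$ with $E(\phi_0\mid A,Z)=0$. In particular it is orthogonal to the mechanism scores, so it is a gradient. These $\phi_0$ form the null space of the adjoint of $h\mapsto E(h\mid O)$. Hence $\psi_a$ lies in the closure of the range of that map, and is the canonical gradient. ∎

### A.3 Proof of Theorem 1

Equation (5) forces $R_s=\Pi_sR_s\Pi_s$. For such a family, $D_v-R_v=K_v-P_v$, and
$$
K_v-(K_v-P_v)J_v(K_v-P_v)=2P_v-P_vJ_vP_v.
$$
Since $\Pi_s\Pi_v=\Pi_s$ for $v\ge s$, equation (5) is equivalent to
$$
(1-s)P_s=\Pi_sN_s\Pi_s,\qquad N_s=\int_s^1(2P_v-P_vJ_vP_v)\,dv.\tag{A4}
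$$

*Step 1: existence.* For $\gamma>0$, put
$$
c_s=1-s+\gamma,\qquad W_s=\Bigl(\gamma\,\mathrm{id}+\int_s^1J_v\,dv\Bigr)^{-1},\qquad P_s^\gamma=c_s\Pi_sW_s\Pi_s.
$$
By Lemma 1, $\gamma\,\mathrm{id}+\epsilon(1-s)\Pi_s\le W_s^{-1}\le c_s\,\mathrm{id}$. Hence $\Pi_s\le P_s^\gamma\le\epsilon^{-1}\Pi_s$.

The map $s\mapsto W_s$ is Lipschitz, with strong derivative $W_sJ_sW_s$ almost everywhere. Integrating the derivative of $c_s^2W_s$ gives
$$
c_s^2W_s=\gamma\,\mathrm{id}+\int_s^1(2c_vW_v-c_v^2W_vJ_vW_v)\,dv.
$$
Multiply on both sides by $\Pi_s$ and use $J_v=\Pi_vJ_v\Pi_v$ to obtain
$$
c_sP_s^\gamma=\gamma\Pi_s+\int_s^1\Pi_s(2P_v^\gamma-P_v^\gamma J_vP^\gamma_v)\Pi_s\,dv.
$$
For $s<1$, the operators $\Pi_sW_s\Pi_s$ increase and remain bounded as $\gamma\downarrow0$. So $P_s^\gamma$ converges strongly to some $P_s$ with $\Pi_s\le P_s\le\epsilon^{-1}\Pi_s$. Products of uniformly bounded, strongly convergent operators converge strongly, and dominated convergence yields (A4).

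*Step 2: completion of squares.* Let $(P_s)$ be any bounded measurable self-adjoint solution of (A4) with $P_s\ge\Pi_s$. Fix $r<1$ and $z\in\mathbb H_r$. For a family $g_s\in\mathbb H_s$ that is locally square-integrable on $[r,1)$, define
$$
x_s=\frac{(1-r)z-\int_r^sg_v\,dv}{1-s}\in\mathbb H_s,\qquad q(s)=\langle x_s,N_sx_s\rangle=(1-s)\langle x_s,P_sx_s\rangle.
$$
The function $q$ is locally absolutely continuous, and $dx_s/ds=(x_s-g_s)/(1-s)$ lies in $\mathbb H_s$. By (A4), for almost every $s$,
$$
\begin{aligned}
q'(s)&=-2\langle x_s,P_sx_s\rangle+\langle P_sx_s,J_sP_sx_s\rangle+2\langle x_s-g_s,P_sx_s\rangle\\
&=\|g_s-J_sP_sx_s\|_s^2-\|g_s\|_s^2.
\end{aligned}\tag{A5}
$$

Call $g$ *feasible* if it is square-integrable on $[r,1)$ and $\int_r^1g_s\,ds=(1-r)z$. In that case, the Cauchy–Schwarz inequality gives $(1-s)\|x_s\|^2\le\int_s^1\|g_v\|^2dv$, so $q(s)\to0$ as $s\uparrow1$. Integrating (A5),
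$$
\int_r^1\|g_s\|_s^2\,ds=(1-r)\langle z,P_rz\rangle+\int_r^1\|g_s-J_sP_sx_s\|_s^2\,ds.\tag{A6}
$$

*Step 3: attainment and uniqueness.* The linear differential equation in (6) has locally bounded coefficients on $[r,1)$. It therefore has a unique solution with $x_r=z$. Its derivative at $v$ lies in $\mathbb H_v$, so $x_s\in\mathbb H_s$. The associated family satisfies
$$
f_s=J_sP_sx_s,\qquad \frac{d}{ds}\{(1-s)x_s\}=-f_s.
$$
Thus (A5) applies with $g=f$ and gives $q(s)+\int_r^s\|f_v\|_v^2\,dv=q(r)$. Since $K_v\ge\Pi_v$, the family $f$ is square-integrable. Since $P_s\ge\Pi_s$,
$$
\Bigl\|(1-r)z-\int_r^sf_v\,dv\Bigr\|^2=(1-s)^2\|x_s\|^2\le(1-s)q(r)\longrightarrow0.
$$
So $f$ is feasible. By (A6), it minimizes the cost over feasible families, and the minimum is $(1-r)\langle z,P_rz\rangle$. This minimum does not depend on the chosen solution of (A4), which proves uniqueness in (a). Taking $r=0$ and $z=Y$, Lemma S1 gives (b).

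*Step 4: the bound.* For any allocations $g$ in the two arms, $E(\Psi_Ug_U\mid X)=\mu_a$. The corresponding contrast of the functions (7) therefore has variance
$$
\operatorname{var}\{\mu_1(X)-\mu_0(X)\}+\sum_{a=0}^1\Bigl(\int_0^1\|g_s\|_s^2\,ds-\|\mu_a\|^2\Bigr).\tag{A7}
$$
The integral equals $\langle Y,P_0Y\rangle$ for the optimal allocation, and $\langle Y,K_{\rm sc}Y\rangle$ under shared censoring. Subtracting gives (c).

*Step 5: reduction to functions of the death time.* Let $\mathbb M_s$ be the subspace of $\mathcal G_{\beta_s}$-measurable functions, and take $v\ge s$ or $v={\rm sc}$. On $\{u<\beta_s\}$, the $\sigma$-field $\mathcal F^v_u$ agrees with $\mathcal G_u$, and $\lambda_u^v=\lambda_u^{\rm sc}$. On $\{u\ge\beta_s\}$, it contains $\mathcal G_{\beta_s}$. For $h\in\mathbb M_s$, it follows that
$$
J_vh=G^{\rm sc}_{\beta_s}h+\int_0^{\beta_s}E(h\mid\mathcal G_u)\lambda_u^{\rm sc}G_u^{\rm sc}\,du=J_{\rm sc}h\in\mathbb M_s.
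$$
Being self-adjoint, $J_v$ also preserves $\mathbb M_s^\perp$. On $\mathbb M_s$ we have $K_s=K_{\rm sc}$ and
$$
P_s^\gamma=c_s\{\gamma\,\mathrm{id}+(1-s)J_{\rm sc}\}^{-1}\longrightarrow K_{\rm sc}.
$$
So $D_s$ and $R_s$ vanish there.

Now let $h\in\mathbb M_s^\perp$, and let $\xi\in\mathbb M_s$ be bounded. Then $Q_u^v(\xi h)=\xi Q_u^vh$: both sides vanish before $\beta_s$, and $\xi$ is known from $\beta_s$ onwards. Hence $J_v$ commutes with multiplication by $\xi$ on $\mathbb M_s^\perp$, as does $\Pi_s$. This property passes to integrals, inverses and strong limits. It therefore holds for $K_s$, $K_{\rm sc}$, $P_s$, $D_s$ and $R_s$, which proves (d). ∎

### A.4 Proof of Corollary 1

(a) All the operators are constant over $0<s<1$, so $R_s=D_s$ solves (5) there, and (6) gives $f_s=Y$. For $u\ge t$ we have $Q_uY=Y$, and
$$
\int_t^\tau\frac{dM_C(u)}{G_u}=\frac{I(C>t)}{G_t}-\frac{I(C>\tau)}{G_\tau}.
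$$
Thus $\varphi_a=I(\tilde T\ge t)/G_t+\int_0^t(Q_uY/G_u)\,dM_C(u)$ almost surely, which is the fixed-cutoff formula.

(b) For bounded positive invertible operators $K$ and $P$, minimize $\alpha\langle g,Kg\rangle+(1-\alpha)\langle x',Px'\rangle$ subject to $\alpha g+(1-\alpha)x'=x$. The minimizer satisfies $Kg=Px'$, and the minimum is
$$
\bigl\langle x,\{\alpha K^{-1}+(1-\alpha)P^{-1}\}^{-1}x\bigr\rangle.
$$
By backward induction, $\langle Y,P_{[1]}Y\rangle$ is the least cost among allocations that are constant on the partition intervals. If $\beta_s$ is constant on each interval, averaging an allocation over each interval preserves the constraints and, by convexity, cannot raise its cost. This proves the equality.

For $s_j=j/m$, approximate the optimal $f$ as follows. Use zero on the first interval, and on each later interval use the average of $f$ over the preceding one. On the last interval, add $x_{1-1/m}=m\int_{1-1/m}^1f_s\,ds$, which lies in $\mathbb H_{1-1/m}$. The result is a piecewise constant allocation. The shifted averages converge to $f$ in $L_2([0,1];\mathbb H)$, and the added term has squared norm at most $\int_{1-1/m}^1\|f_s\|^2ds\to0$. Since $\|K_s\|\le\epsilon^{-1}$, the costs converge.

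(c) Put $y=Y-\mu_a$. The bound is the supremum of the Cramér–Rao bounds over one-dimensional submodels. Split a score into a function of $(X,A)$ and one conditionally centred part for each arm. Using $U\perp Z\mid O$ and the information identity in Lemma 1(a), neither of which needs overlap, the supremum is
$$
\operatorname{var}(\mu_1-\mu_0)+\sum_{a=0}^1\sup_{h\in\mathbb H}\Bigl\{2\langle h,y\rangle-\int_0^1\langle h,J_sh\rangle\,ds\Bigr\}.
$$
The modified censoring law satisfies Assumptions 3 and 4. It replaces $J_s$ by $J_s+\gamma(\Pi_s-J_s)$, which decreases to $J_s$ as $\gamma\downarrow0$. Interchanging the suprema over $h$ and $\gamma$ proves the claim. ∎

### A.5 Proof of Theorem 2

(a) Since $\beta_s^{(1)}\le\beta_s^{(2)}$, the family $f^{(1)}$ is also an allocation for rule 2. By (A2), its costs under the two rules differ by the first term of (10). Under rule 2, $f^{(2)}$ is the point of least norm in the affine set of allocations. So the cost of $f^{(1)}$ exceeds that of $f^{(2)}$ by the second term. Now apply (A7).

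(b) Identity (11) follows from (A6) and (A7) with $g_s=x_s=Y$.

For (12), we adapt the usual proof of Kantorovich's inequality. Since $K_s\mu_a=\mu_a$, the arm-$a$ term in (A7) equals $\int_0^1\|g_s-\mu_a\|_s^2\,ds$. With $y=Y-\mu_a$, put
$$
\kappa=\int_0^1\|f_s-\mu_a\|_s^2\,ds,\qquad\bar\kappa=\int_0^1\|y\|_s^2\,ds,\qquad\iota=\int_0^1\langle y,J_sy\rangle\,ds.
$$
If $y=0$, then $\kappa=\bar\kappa=0$. Otherwise, use $z+\epsilon/z\le1+\epsilon$ for $z\in[\epsilon,1]$ to get $J_s+\epsilon K_s\le(1+\epsilon)\Pi_s$. Hence
$$
4\epsilon\,\iota\bar\kappa\le(\iota+\epsilon\bar\kappa)^2\le(1+\epsilon)^2\|y\|^4.
$$
By the Cauchy–Schwarz inequality,
$$
\|y\|^4=\Bigl\{\int_0^1\langle K_s^{1/2}(f_s-\mu_a),J_s^{1/2}y\rangle\,ds\Bigr\}^2\le\kappa\iota.
$$
So $\bar\kappa\le(1+\epsilon)^2\kappa/(4\epsilon)$, and (A7) gives (12). Attainment is shown in Section A.7.

(c) By (A2), $\kappa_s=\|y\|_s^2$ is nonincreasing in each arm. Thus $\mathcal V_{\beta_s}$ is constant on $(0,1)$ exactly when $\kappa_s$ is constant there in both arms.

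Suppose $\kappa_s$ is not constant in some arm. The allocation
$$
g_s=\mu_a+\frac{\kappa_s^{-1}}{\int_0^1\kappa_v^{-1}dv}\,y
$$
contributes the harmonic mean of $\kappa_s$ to (A7). This is strictly less than the arithmetic mean $\bar\kappa$, so $\mathcal V_\Xi<\overline{\mathcal V}$.

Conversely, suppose $\kappa_s$ is constant. Then (A2) and (2) show that $K_sY$ does not depend on $s\in(0,1)$. Hence $\int_0^1\langle g_s-Y,K_sY\rangle\,ds=0$ for every allocation $g$, and the constant allocation is optimal. ∎

### A.6 Proofs of Theorems 3 and 4

Given $X$ and $A=a$, the fitted law of $O$ has density $\ell_1\ell_2$ relative to the true law. Apply Lemma S1 under the fitted law, keeping the true weighting of $X$. Because $\hat F_a$ and $F_a$ have the same null sets,
$$
E(\ell_2\hat\varphi_a\mid Z)=Y.\tag{A8}
$$
If $E(\phi_0\mid Z)=0$, then $\phi_0/\ell_2$ has fitted conditional mean zero. So (A3) under the fitted law gives
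$$
\mathbb E_a(\ell_1\hat\varphi_a\phi_0)=0.\tag{A9}
$$
The fitted second moment of $\hat\varphi_a$ is at most that of the constant allocation. Together with $\ell_1\ell_2\ge c^{-2}$, this bounds $\|\hat\varphi_a\|_2$ by a fixed constant.

*Theorem 3.* Let $\zeta=\hat\varphi_a-\hat\mu_a$. By construction and (A8),
$$
E(\ell_1\ell_2\zeta\mid X)=0,\qquad E(\ell_2\zeta\mid X)=\mu_a-\hat\mu_a.
$$
Take $\phi_0=k(X)(1-\ell_2)$ in (A9), with $k$ bounded. This gives $E(\ell_1\hat\varphi_a\mid X)=\hat\mu_a$, and so $E(\ell_1\zeta\mid X)=0$. Therefore
$$
\begin{aligned}
\hat\mu_a-\mu_a+\frac{e_a}{\hat e_a}E(\zeta\mid X)
&=E\Bigl\{\Bigl(\frac{e_a}{\hat e_a}-\ell_2\Bigr)\zeta\Bigm|X\Bigr\}\\
&=E\Bigl\{(1-\ell_1)\Bigl(\frac{e_a}{\hat e_a}-\ell_2\Bigr)\zeta\Bigm|X\Bigr\}.
\end{aligned}
$$
Averaging over the population law of $X$ proves (13). The Cauchy–Schwarz inequality gives the bound. ∎

*Theorem 4.* Given its training sample, each fold average has variance $O(n^{-1})$ and bias $O(r_0+r_1)$. This proves (a).

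For (b), we first show that $\hat\varphi_a$ converges. Put $\omega=\ell_1/\ell_2$ and $\phi_0=\ell_2\hat\varphi_a-\varphi_a$. By (A8), $E(\phi_0\mid Z)=0$. Then (A9) and (A3) give
$$
\mathbb E_a(\omega\phi_0^2)=-\mathbb E_a(\omega\varphi_a\phi_0)=\mathbb E_a\{(1-\omega)\varphi_a\phi_0\}.
$$
Since $\omega\ge c^{-2}$,
$$
\mathbb E_a(\phi_0^2)\le c^4\,\mathbb E_a\{(1-\omega)^2\varphi_a^2\}.
$$

If a sequence $w_n$ is uniformly bounded and $\|w_n\|_2=o_p(1)$, then $\|w_n\varphi_a\|_2=o_p(1)$, by truncating $\varphi_a$. Apply this to the last display and to
$$
\hat\varphi_a-\varphi_a=\frac{\phi_0}{\ell_2}+\Bigl(\frac1{\ell_2}-1\Bigr)\varphi_a,\qquad\hat\mu_a-\mu_a=E\{(\ell_1-1)\varphi_a\mid X\}.
$$
Together with the convergence of $\hat e_a$ and overlap, this shows that $\hat\Gamma_a-\psi_a-\theta_a$ is $o_p(1)$ in $L_2$.

By the conditional Chebyshev inequality, the centred fold average of this difference is $o_p(n^{-1/2})$. Its mean is $o_p(n^{-1/2})$ by Theorem 3. This proves asymptotic linearity, and the central limit theorem applies. The same $L_2$ convergence and the law of large numbers give the consistency of $\hat{\mathcal V}$. ∎

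### A.7 Proof of Proposition 2 and sharpness of (12)

Apply Corollary 1(b) with $m=2$ and $s_1=1-p$. The space $\mathbb H_{[1]}$ consists of functions of $T$. For a centred function $k(T)$ and $1<u<2$, the prediction $Q_uk$ is zero without monitoring and $E(k\mid L)$ with monitoring. By (2),
$$
K_{[1]}k=\frac k\epsilon,\qquad
\Pi_{[1]}K_{[2]}k=\frac1\epsilon\Bigl\{k-(1-\epsilon)\frac{\operatorname{cov}(k,w)}{\operatorname{var}(L)}\,w\Bigr\},
$$
where $w=E(L\mid T)-E(L)$.

Both operators equal $\epsilon^{-1}$ on centred functions orthogonal to $w$. On the span of $w$, the second equals $(1-\nu)/\epsilon$, where $\nu=(1-\epsilon)\rho^2$. There, (9) gives
$$
P_{[1]}=\frac1\epsilon\Bigl(1-p+\frac p{1-\nu}\Bigr)^{-1}=\frac1\epsilon\Bigl\{1-\frac{p\nu}{1-(1-p)\nu}\Bigr\}.
$$
So the reduction from $K_{[1]}$ is $p/\{1-(1-p)\nu\}$ times the reduction under full monitoring. This proves (14).

Taking $k=Y-E(Y)$ gives $\mathcal V_{\rm sc}/\mathcal V_0=1-(1-\epsilon)\operatorname{corr}(L,Y)^2$. Inverse-variance weighting has variance $\{(1-p)/\mathcal V_0+p/\mathcal V_{\rm sc}\}^{-1}$, and the same algebra gives the second claim.

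Finally, let $p=1/2$, and let a patient die before $t$ exactly when recurrence occurs. Then $Y=1-L$, $\rho^2=1$, and $\mathcal V_{\rm sc}=\epsilon\mathcal V_0$. Hence
$$
\overline{\mathcal V}=\frac{1+\epsilon}2\,\mathcal V_0,\qquad\mathcal V_\Xi=\frac{2\epsilon}{1+\epsilon}\,\mathcal V_0,
$$
and their ratio is $(1+\epsilon)^2/(4\epsilon)$. ∎
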